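# Exact uniform in bandwidth and kernel consistency laws for estimators of the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract** For an i.i.d. sample with a regularly varying upper tail, we study the largest error of the Csörgő–Deheuvels–Mason kernel estimator over a range of bandwidths $a_n\le h\le b_n$, where $b_n\to0$, and over a class of kernels. We assume that the class has an integrable envelope and that each kernel is continuous from at least one side at every point. The kernels may be signed, unbounded and of unbounded support. We characterize the classes for which the error tends to zero in probability for all such distributions and all such ranges with $na_n\to\infty$. For these classes and ranges we compute the exponential order of the error probabilities and the almost sure upper limit of the error. This gives a necessary and sufficient condition for strong uniform consistency, with no monotonicity of the bandwidths and no second order condition. Dony and Mason had proved convergence in probability for one bounded, monotone, Hölder continuous, compactly supported kernel when $na_n/(\log n)^2\to\infty$.

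**Keywords** Tail index · Hill estimator · Uniform in bandwidth consistency · Large deviations · Direct Riemann integrability · Plug-in estimator

**AMS Subject Classification** 62G32 · 60F15 · 60F10

## 1 Introduction

Let $Y_1,Y_2,\dots$ be independent with a common distribution function $F$ such that, for some $\tau>0$,
$$\lim_{y\to\infty}\frac{1-F(\lambda y)}{1-F(y)}=\lambda^{-1/\tau},\qquad\lambda>0.\tag{F.$\tau$}$$
Write $Y_{1:n}\le\dots\le Y_{n:n}$ for the order statistics, put $Y_{0:n}=0$, and let
$$D_{n,j}=\log(Y_{n-j+1:n}\vee1)-\log(Y_{n-j:n}\vee1).$$
Csörgő et al. (1985) proposed to estimate $\tau$ by
$$\hat\tau_{n,h}(K)=\frac{\phi_{n,h}}{\kappa_{n,h}},\qquad \phi_{n,h}=\sum_{j=1}^n\frac j{nh}K\Big(\frac j{nh}\Big)D_{n,j},\qquad\kappa_{n,h}=\frac1{nh}\sum_{j=1}^nK\Big(\frac j{nh}\Big).$$
We set $\hat\tau_{n,h}(K)=\infty$ if $\kappa_{n,h}=0$. The indicator of $(0,1]$, with $h=k/n$, gives the estimator of Hill (1975).

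Much is known for a single bandwidth sequence. Weak consistency is due to Mason (1982) for the Hill estimator and to Csörgő et al. (1985) for non-increasing kernels. Deheuvels et al. (1988) proved that the Hill estimator is strongly consistent when $k/n\to0$ and $k/\log\log n\to\infty$, and that the order $\log\log n$ is critical. Necir (2006) gave a functional law of the iterated logarithm for kernel estimators. The large deviations of the Hill estimator were found by Cheng (1992) for continuous $F$, and by Gösgens et al. (2026) under (F.$\tau$) alone. Viharos (2008) studied large deviations for a class of linear estimators.

Data-dependent bandwidths call for statements that are uniform in $h$. Dony and Mason (2009) proved that $\sup_{a_n\le h\le b_n}|\hat\tau_{n,h}(K)-\tau|\to0$ in probability if $b_n\to0$ and $na_n/(\log n)^2\to\infty$. Their kernel is supported by a compact interval, on which it is non-negative, non-increasing and Hölder continuous. For the Hill estimator, Boucheron and Thomas (2015) and Lederer et al. (2025) obtained non-asymptotic upper bounds that hold for many $k$ at once.

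For the Hill estimator, the logarithm in the Dony–Mason condition can be removed by Rényi's representation and the strong law of large numbers. Our aim is to go further. We determine which kernels can be allowed and exactly how large the uniform error is. We also let the kernel vary, since the optimal kernel depends on $F$. For a class $\mathcal K$ of real functions on $(0,\infty)$, put
$$R_n=\sup_{K\in\mathcal K}\ \sup_{a_n\le h\le b_n}\Big|\frac{\hat\tau_{n,h}(K)}\tau-1\Big|.$$
This is a lower semicontinuous function of $(D_{n,j})_{j\le n}$, and hence a random variable. Let
$$\operatorname{osc}_\eta K(u)=\sup\{|K(w)-K(u)|:|\log(w/u)|<\eta\}.$$
Integrals without limits are over $(0,\infty)$. We use the following conditions.

**(K.1)** Each $K\in\mathcal K$ is continuous from the left or from the right at every point, and $\int K=1$. There is an integrable $\bar K$ with $|K|\le\bar K$ for all $K\in\mathcal K$.

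**(K.2)** $G(u):=\sup_{K\in\mathcal K}u|K(u)|\to0$ as $u\to0$ and as $u\to\infty$.

**(K.3)** $W(\eta):=\sup_{K\in\mathcal K}\int\operatorname{osc}_\eta K\to0$ as $\eta\to0$.

Under (K.1) a kernel has at most countably many discontinuities, because for each $\varepsilon>0$ the points with oscillation above $\varepsilon$ are isolated from one side. For a single kernel satisfying (K.1), conditions (K.2) and (K.3) together are equivalent to
$$\sum_{r\in\mathbb Z}\ \sup_{2^r\le u\le2^{r+1}}u|K(u)|<\infty\tag{1}$$
(see Lemma 1). This says that $x\mapsto e^xK(e^x)$ is directly Riemann integrable.

The answer is expressed through a speed $v$ and a function $\Psi$. Let $\psi(y)=-y-\log(1-y)$ for $y<1$, and $\psi(y)=\infty$ for $y\ge1$. Let
$$\mu(t)=\sup_{K\in\mathcal K}\ \sup_{j\ge1}\ t^{-1}|K(j/t)|$$
be the largest weight that occurs when $nh=t$. We call $\mathcal K$ *bounded* if $\sup_K\sup_u|K(u)|<\infty$. For $s\ge0$ define
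$$\begin{aligned}
&v(t)=t,&&\Psi(s)=\sup_{K\in\mathcal K,\ \sigma=\pm1}\ \inf_{\lambda>0}\frac1\lambda\Big\{s+\int\psi(\sigma\lambda K)\Big\}&&\text{if $\mathcal K$ is bounded,}\\
&v(t)=1/\mu(t),&&\Psi(s)=s&&\text{otherwise.}
\end{aligned}$$
With $\Psi(\infty)=\infty$, the function $\Psi$ is continuous and non-decreasing on $[0,\infty]$ and vanishes only at $0$ (Lemma 1). Finally, put
$$v_n=\inf_{na_n\le t\le nb_n}v(t),\qquad y_r=\min_{2^r\le n<2^{r+1}}v_n,\qquad\ell=\inf\Big\{s>0:\sum_{r\ge1}e^{-sy_r}<\infty\Big\},$$
where $\inf\emptyset=\infty$.

**Theorem 1** *Assume (F.$\tau$) and (K.1)–(K.3). Let $0<a_n\le b_n$, $b_n\to0$ and $nb_n\to\infty$.*

*(i) $R_n\to0$ in probability if and only if $na_n\to\infty$.*

*(ii) If $na_n\to\infty$, $s>0$ and $0<x<\Psi(s)<y$, then for all large $n$,*
$$\mathbb P\{R_n>y\}\le e^{-sv_n}\le\mathbb P\{R_n>x\}.$$

*(iii) If $na_n\to\infty$, then*
$$\limsup_{n\to\infty}R_n=\Psi(\ell)\quad\text{almost surely.}$$
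*In particular, $R_n\to0$ almost surely if and only if $\sum_re^{-\varepsilon y_r}<\infty$ for every $\varepsilon>0$.*

Conditions (K.2) and (K.3) cannot be weakened.

**Theorem 2** *Let $\tau>0$ and assume (K.1). Then (K.2) and (K.3) both hold if and only if $R_n\to0$ in probability for every $F$ satisfying (F.$\tau$) and all $0<a_n\le b_n$ with $na_n\to\infty$ and $b_n\to0$. If either condition fails, convergence fails for some such range and some $F$ with $1-F(y)\sim Cy^{-1/\tau}$, $C>0$.*

The constant $\ell$ is usually easy to compute. We always have
$$\ell\le\limsup_{n\to\infty}\frac{\log\log n}{v_n},\tag{2}$$
by comparison with $\sum r^{-1-\varepsilon}$. Equality holds if $v_n$ is asymptotically equivalent to a non-decreasing sequence, because a convergent series with non-increasing terms has terms $o(1/r)$.

Thus, for the kernels of Dony and Mason, $na_n\to\infty$ gives their conclusion, and $na_n/\log\log n\to\infty$ gives it almost surely. For the Hill kernel, $\Psi(s)$ is the positive root $x$ of $x-\log(1+x)=s$, which agrees with the known rate function for a single $k$. Unbounded kernels behave differently: their deviations are produced by one large spacing, and the critical bandwidth depends on the kernel.

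Several ingredients are classical. Condition (1) and the approximation by step functions come from the key renewal theorem (Feller 1971, Section XI.1). Similar conditions occur in Abelian theorems (Bingham et al. 1987, Chapter 4). Condition (K.3) is an analogue of the criterion of Billingsley and Topsøe (1967) for uniformity in weak convergence. We also use Cramér's change of measure, and a first-entrance argument in the spirit of Barndorff-Nielsen (1961). The main new step is that one random variable, which depends neither on the kernel nor on the bandwidth, controls all the estimators with the sharp constant.

Section 2 treats plug-in estimators. Section 3 introduces that random variable and bounds its tail. Theorems 1 and 2 are proved in Sections 4 and 5.

## 2 Application to plug-in estimators

**Corollary 1** *Assume (F.$\tau$) and (K.1)–(K.3). Let $\tilde K_n\in\mathcal K$ and $\tilde h_n>0$ depend on the data in such a way that $\tilde h_n$ and $\tilde\tau_n=\hat\tau_{n,\tilde h_n}(\tilde K_n)$ are random variables. If $\tilde h_n\to0$ and $n\tilde h_n\to\infty$ in probability, then $\tilde\tau_n\to\tau$ in probability.*

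*Proof* A diagonal argument gives non-random $a_n\le b_n$ with $na_n\to\infty$, $b_n\to0$ and $\mathbb P\{a_n\le\tilde h_n\le b_n\}\to1$. Apply Theorem 1(i). □

In the same way, $\tilde\tau_n\to\tau$ almost surely if $\tilde h_n$ lies eventually, almost surely, in a range as in Theorem 1(iii) with $\ell=0$. The kernels $\tilde K_n$ need not converge.

Conditions (K.1)–(K.3) hold for any class of left- or right-continuous non-increasing probability densities that has an integrable non-increasing envelope. Indeed, $u\bar K(u)\to0$ at both ends, and
$$\operatorname{osc}_\eta K(u)\le K(ue^{-\eta})-K(ue^\eta)$$
gives $W(\eta)\le e^\eta-e^{-\eta}$. In the two examples below, $na_n$ increases to infinity and $b_n\to0$.

*Example 1* The optimal kernels of Csörgő et al. (1985) are
$$K_\rho(u)=\frac{\rho+1}{\rho c_\rho}\Big(1-\Big(\frac u{c_\rho}\Big)^\rho\Big)\mathbf I\{u<c_\rho\},\qquad c_\rho=\frac{2\rho+2}{2\rho+1}.$$
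Here $\rho>0$ is a second order parameter, which Dony and Mason note is difficult to estimate. For $u<2$ we have
$$K_\rho(u)\le c_\rho^{-1}\big(1+\min\{1/\rho,\log(2/u)\}\big).$$
So the entire family $\{K_\rho:\rho>0\}$ satisfies our conditions, and Corollary 1 allows any positive estimator of $\rho$, consistent or not.

As $\rho\to0$ we have $c_\rho\to2$ and $K_\rho(u)\to\frac12\log(2/u)$. Together with the last bound, this gives $\mu(t)\sim(\log t)/(2t)$. Therefore
$$\limsup_{n\to\infty}R_n=\limsup_{n\to\infty}\frac{\log(na_n)\log\log n}{2na_n}\quad\text{almost surely.}$$
Strong consistency, uniformly in $h$ and $\rho$, holds exactly when $na_n/(\log\log n\cdot\log\log\log n)\to\infty$.

*Example 2* Let $K(u)=(1-\beta)u^{-\beta}\mathbf I\{u\le1\}$ with $0\le\beta<1$. Then $v(t)=t^{1-\beta}/(1-\beta)$. Strong uniform consistency holds exactly when $na_n/(\log\log n)^{1/(1-\beta)}\to\infty$. So the Hill threshold is insufficient for every $\beta>0$.

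## 3 A maximal inequality for exponential spacings

Let $E_1,E_2,\dots$ be independent standard exponential variables. Let $e_{n,1}>\dots>e_{n,n}$ be the first $n$ of them in decreasing order, and put $e_{n,n+1}=0$. By Rényi (1953), the variables
$$\omega_{n,j}=j(e_{n,j}-e_{n,j+1}),\qquad1\le j\le n,$$
are independent standard exponentials. They are also independent of the ranks of $E_1,\dots,E_n$.

Let $\psi^*(z)=z-1-\log z$ for $z>0$. Then
$$\psi(y)=\sup_{z>0}\{y(z-1)-\psi^*(z)\},\qquad y\in\mathbb R.\tag{3}$$
If $\bar\omega$ is an average of $d$ independent standard exponentials, Chernoff's bound gives $\mathbb P\{d\psi^*(\bar\omega)\ge y\}\le2e^{-y}$.

Fix $0<\eta<1/4$. Define
$$p_1=1,\qquad d_i=\lfloor\eta p_i\rfloor+1,\qquad p_{i+1}=p_i+d_i,\qquad B_i=\{p_i,\dots,p_{i+1}-1\}.$$
Then $\eta p_i<d_i\le p_i$, and $j\le(1+\eta)p_i$ for $j\in B_i$. When $p_{i+1}\le n$, let $\bar\omega_{n,i}$ be the average of $\omega_{n,j}$ over $j\in B_i$. Put
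$$H_{n,i}=d_i\psi^*(\bar\omega_{n,i})\,\mathbf I\{|\bar\omega_{n,i}-1|>\eta\},\qquad X_n=\sum_{i:\,p_{i+1}\le n/2}H_{n,i}.$$
By (3) and $\psi\ge0$,
$$d_iy(\bar\omega_{n,i}-1)\le d_i\psi(y)+H_{n,i}+\eta d_i|y|,\qquad y\in\mathbb R.\tag{4}$$

**Proposition 1** *For each $0<\theta<1$ there is $C=C(\eta,\theta)$ such that*
$$\mathbb P\Big\{\max_{N\le n\le2N}X_n>x\Big\}\le Ce^{-\theta x},\qquad N\ge1,\ x\ge0.$$

*Proof* Let $k<N$ and let $A\subset\mathbb R^k$ be a Borel set. The vector $(\omega_{n,j})_{j\le k}$ differs from $(\omega_{n-1,j})_{j\le k}$ only if $E_n$ is among the $k+1$ largest of $E_1,\dots,E_n$. That event has probability $(k+1)/n$ and is independent of $(\omega_{n,j})_{j\le k}$. Considering the first $n$ at which the vector lies in $A$, we obtain
$$\mathbb P\{(\omega_{n,j})_{j\le k}\in A\text{ for some }N\le n\le2N\}\le(k+2)\,\mathbb P\{(\omega_{N,j})_{j\le k}\in A\}.\tag{5}$$

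Put $c=\psi^*(1+\eta)\le\psi^*(1-\eta)$, and take $\theta<\theta_1<\theta_2<1$. For $y\ge0$,
$$\mathbb P\{H_{n,i}>y\}\le2e^{-\max(y,\,cd_i)}\le2e^{-\theta_2y}e^{-(1-\theta_2)cd_i}.$$
Hence $\mathbb Ee^{\theta_1H_{n,i}}\le1+C_1e^{-(1-\theta_2)cd_i}$. Since $d_i>\eta i$, the product of these bounds over all $i$ is a finite constant $C_2$. By independence, for fixed $n$ any sum of the $H_{n,i}$ exceeds $x$ with probability at most $C_2e^{-\theta_1x}$.

Only blocks with $p_{i+1}\le N$ occur in $X_n$ for $n\le2N$. Let $a=2/(c\eta)$. The blocks with $p_i\le ax$ involve at most the first $2ax$ spacings. By (5), their sum exceeds $x$ for some $n\in[N,2N]$ with probability at most $(2ax+2)C_2e^{-\theta_1x}$. Again by (5), the probability that some other block has $H_{n,i}>0$ for some such $n$ is at most
$$\sum_{i:\,p_i>ax}(4p_i+4)e^{-c\eta p_i}\le e^{-x}\sum_{p\ge1}(4p+4)e^{-c\eta p/2}.$$
Adding the two bounds proves the claim. □

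## 4 Proof of Theorem 1

We write $t=nh$ and $g(u)=uK(u)$, and we drop the index $n$ from $e_{n,j}$, $\omega_{n,j}$, $\bar\omega_{n,i}$ and $D_{n,j}$ when no confusion can arise.

Put $V(x)=\log(F^{-1}(1-e^{-x})\vee1)$ for $x>0$, and $V(0)=0$. We may assume that $\log(Y_i\vee1)=V(E_i)$ for all $i$. Then
$$D_j=V(e_j)-V(e_{j+1})\ge0.$$
Condition (F.$\tau$) is equivalent to $V(x+z)-V(x)\to\tau z$ as $x\to\infty$, and the convergence is uniform for $0\le z\le1$ (Bingham et al. 1987, Sections 1.2 and 1.5). So for every $\eta$ there is $x_0>0$ such that
$$|V(y)-V(x)-\tau(y-x)|\le\tau\eta^2(1+y-x),\qquad y\ge x\ge x_0.\tag{6}$$

### 4.1 Preliminaries

**Lemma 1** *Assume (K.1).*

*(a) Under (K.3), $G$ is bounded and $\sup_{K\in\mathcal K}\sup_{t>0}t^{-1}\sum_{j\ge1}|K(j/t)|<\infty$.*

*(b) For a single kernel, (K.2) and (K.3) together are equivalent to (1).*

*(c) Under (K.2) and (K.3), $\kappa_{n,h}\to1$ uniformly in $K$ as $nh\to\infty$ and $h\to0$. As $t\to\infty$, we have $\mu(t)\to0$, and also $v(t)/t\to0$ if $\mathcal K$ is unbounded.*

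*(d) $\Psi$ is finite on $[0,\infty)$, continuous and non-decreasing on $[0,\infty]$, and vanishes only at $0$.*

*Proof* Take $\eta\le1/2$ with $W(\eta)<\infty$. Integrating $|K(w)|\le|K(u)|+\operatorname{osc}_\eta K(u)$ over $u\in(we^{-\eta},w)$ gives
$$(1-e^{-\eta})\,w|K(w)|\le\int_{w/2}^w(|K|+\operatorname{osc}_\eta K).$$
This shows that $G$ is bounded and that each kernel satisfies (1). Conversely, (1) implies (K.2) for a single kernel, and it makes $\sup_{u/2<w<2u}|K(w)|$ integrable. Then (K.3) follows by dominated convergence. This proves (b).

If $j\ge1/\eta$ and $j\le tu<j+1$, then $|K(j/t)-K(u)|\le\operatorname{osc}_\eta K(u)$. If $j<1/\eta$, we use $|K(j/t)|/t\le G(j/t)$. These two bounds complete (a). They also give
$$|\kappa_{n,h}-1|\le W(\eta)+\frac1\eta\sup_{u\le1/(\eta t)}G(u)+\int_0^{2/(\eta t)}\bar K+\int_{1/h}^\infty\bar K,$$
which proves the first claim in (c). Next, $\mu(t)=\sup_jG(j/t)/j\to0$ by (K.2) and (a). If $|K(u)|>B$ at some point, then $|K|>B$ on an interval, and this interval contains a point $j/t$ for all large $t$. So $t\mu(t)\to\infty$ for unbounded classes.

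For (d), only bounded classes need discussion. Since $\psi(y)\le y^2$ for $|y|\le1/2$, we have $\Psi(s)\le s/\lambda+C\lambda$ for all small $\lambda$. Thus $\Psi$ is finite and $\Psi(0+)=0$. The definition gives $\Psi(s)\le\Psi(s')\le(s'/s)\Psi(s)$ for $0<s<s'$. Finally, $\int\psi(\lambda K)=\infty$ when $\lambda\sup K>1$, so $\Psi(s)\ge s\sup K$, and $\sup K>0$. □

The next lemma gives the necessity in Theorem 1(i).

**Lemma 2** *Assume (F.$\tau$), (K.1) and (K.3). Fix $j\ge1$. Suppose that, along a subsequence, $K_n\in\mathcal K$ and $t_n>0$ satisfy $|K_n(j/t_n)|/t_n\ge c>0$. Then $\hat\tau_{n,t_n/n}(K_n)$ does not converge to $\tau$ in probability along that subsequence.*

*Proof* Replace $\omega_j$ by $\omega_j+1$. The new spacings have the law of the old ones conditioned on $\{\omega_j>1\}$, an event of probability $e^{-1}$. So if the estimator were consistent, the modified estimator would be consistent too.

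The modification leaves $D_i$ unchanged for $i>j$. Since $e_{j+1}\to\infty$ in probability, (6) shows that it changes $D_i$ by $o_{\mathbb P}(1)$ for $i<j$, and $D_j$ by $\tau/j+o_{\mathbb P}(1)$. As $G$ is bounded, the numerator changes by $\tau K_n(j/t_n)/t_n+o_{\mathbb P}(1)$. The denominator is bounded by Lemma 1(a). Hence the two estimators cannot both be consistent. □

For the rest of Sections 4.1–4.3 we assume that $na_n\to\infty$. By Lemma 1(c), $v_n\to\infty$ and $v_n=o(n)$. We write $o_*(1)$ for a non-random quantity whose largest absolute value over $K\in\mathcal K$, $h\in[a_n,b_n]$ and $\sigma=\pm1$ tends to zero when first $n\to\infty$ and then $\eta\to0$.

Given $\eta$, take $x_0$ from (6), and let $\delta=e^{-x_0}/2$ and $x_1=\log(4/\delta)$. Let $p=p(n)$ be the largest $p_i$ not exceeding $\delta n$. For large $n$ we have $\delta n/2<p\le\delta n$. Put
$$\Omega_n=\{x_0\le e_p\le x_1\}.$$
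The numbers of $E_i$, $i\le n$, above $x_0$ and above $x_1$ are binomial with means $2\delta n$ and $\delta n/4$. Hence, for some $c_\eta>0$ and all large $n$,
$$\mathbb P(\Omega_n^c)\le2e^{-c_\eta n}.\tag{7}$$
The event $\Omega_n$ depends only on the $\omega_j$ with $j\ge p$.

For a sign $\sigma$ and a block with $p_{i+1}\le p$, define
$$L_i=\frac t{p_i}\max_{j\in B_i}\sigma g(j/t),\qquad M_i=L_i+2\eta|L_i|.$$
Let $L(u)=L_i$ and $M(u)=M_i$ for $p_i\le tu<p_{i+1}$, and let both functions vanish elsewhere. Since $L_i=(j/p_i)\sigma K(j/t)$ for some $j\in B_i$,
$$M\le(1+\eta)(1+2\eta)\max(\sup\sigma K,0),\qquad|M|\le(1+\eta)(1+2\eta)\,t\mu(t).\tag{8}$$

**Lemma 3** *We have $\int|L-\sigma K|=o_*(1)$ and $\int|M-\sigma K|=o_*(1)$. On $\Omega_n$,*
$$\sum_{j\ge p}|g(j/t)|D_j\le o_*(1),\tag{9}$$
*and, for every block with $p_{i+1}\le p$,*
$$\frac\sigma\tau\sum_{j\in B_i}g(j/t)D_j\le\frac{d_i}t\big(M_i\bar\omega_i+\eta|L_i|\big).\tag{10}$$

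*Proof* If $p_i\ge1/\eta$, then $p_{i+1}/p_i\le1+2\eta$. So for $p_i\le tu<p_{i+1}$,
$$|L(u)-\sigma K(u)|\le(1+\eta)\operatorname{osc}_{2\eta}K(u)+\eta\bar K(u).$$
The blocks with $p_i<1/\eta$ correspond to $u<2/(\eta t)$. They contribute at most $\eta^{-1}\sup_{u\le2/(\eta t)}G(u)$ to $\int|L|$. The integral of $\bar K$ over $(0,2/(\eta t))\cup(p/t,\infty)$ tends to zero, because $p/t>\delta/(2b_n)\to\infty$. This proves the claim for $L$, and the claim for $M$ follows.

On $\Omega_n$, the left side of (9) is at most $V(x_1)\sup_{u\ge\delta/(2b_n)}G(u)$, which tends to zero.

For (10), let $\Delta_i=\sum_{j\in B_i}D_j$ and $z_i=\sum_{j\in B_i}\omega_j/j$. Then $(1-\eta)\bar\omega_i\le p_iz_i/d_i\le\bar\omega_i$. On $\Omega_n$, (6) gives $|\Delta_i/\tau-z_i|\le\eta^2(1+z_i)$. Since $p_i/d_i<1/\eta$, it follows that
$$\Big|\frac{p_i\Delta_i}{\tau d_i}-\bar\omega_i\Big|\le\eta+2\eta\bar\omega_i.$$
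Because $D_j\ge0$, the left side of (10) is at most $(d_i/t)L_i\cdot p_i\Delta_i/(\tau d_i)$. The last display now gives (10). □

### 4.2 The upper bound

**Proposition 2** *Let $s>0$ and $y>\Psi(s)$. If $\eta$ is small enough, then for all large $n$ we have $R_n\le y$ on $\Omega_n\cap\{X_n\le sv_n\}$.*

*Proof* Fix $K$, $h$ and $\sigma$. Write $v=v(t)\ge v_n$ and let $\lambda>0$. Apply (4) with $\lambda vM_i/t$ in place of $y$, divide by $\lambda v$, and sum over the blocks. With Lemma 3, this gives on the stated event
$$\sigma\Big(\frac{\phi_{n,h}}\tau-1\Big)\le\frac s\lambda+\frac t{\lambda v}\int\psi\Big(\frac{\lambda vM}t\Big)+o_*(1).\tag{11}$$
The $o_*(1)$ term does not depend on $\lambda$. Fix $0<\varepsilon<1$, and take $\eta$ so small that $(1-\varepsilon)(1+\eta)(1+2\eta)\le1-\varepsilon/2$.

*Bounded classes.* Here $v=t$. Choose $\lambda_0$, depending on $K$ and $\sigma$, such that
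$$\lambda_0^{-1}\Big\{s+\int\psi(\sigma\lambda_0K)\Big\}\le\Psi(s)+\varepsilon.$$
The integral is finite, so one-sided continuity forces $\sigma\lambda_0K\le1$ everywhere. Take $\lambda=(1-\varepsilon)\lambda_0$. By (8), both $\lambda M$ and $\sigma\lambda K$ are at most $1-\varepsilon/2$. On $(-\infty,1-\varepsilon/2]$ the function $\psi$ has Lipschitz constant at most $2/\varepsilon$. Also $\psi(\sigma\lambda K)\le\psi(\sigma\lambda_0K)$. So the right side of (11) is at most
$$\frac{\Psi(s)+\varepsilon}{1-\varepsilon}+\frac2\varepsilon\int|M-\sigma K|+o_*(1).$$

*Unbounded classes.* Take $\lambda=1-\varepsilon$. By (8), $|\lambda vM/t|\le1-\varepsilon/2$. For $|z|\le1-\varepsilon/2$ we have $\psi(z)\le z^2/\varepsilon$. The function $z\mapsto|z|\min(1,v|z|/t)$ is Lipschitz with constant $2$. So the middle term of (11) is at most
$$\frac1\varepsilon\int|M|\min\Big(1,\frac{v|M|}t\Big)\le\frac2\varepsilon\int|M-\sigma K|+\frac1\varepsilon\int\bar K\min\Big(1,\frac{v\bar K}t\Big).$$
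This is $o_*(1)$, by Lemma 3, dominated convergence and $v/t\to0$.

In both cases $|\phi_{n,h}/\tau-1|\le(\Psi(s)+\varepsilon)/(1-\varepsilon)+o_*(1)$ for each fixed $\varepsilon$. Since $\kappa_{n,h}\to1$ uniformly, it remains to choose $\varepsilon$ small, then $\eta$ small, then $n$ large. □

### 4.3 The lower bound

Let $\mathcal M$ be the set of almost everywhere continuous functions $m$ on $(0,\infty)$ that are bounded away from $0$ and $\infty$ and equal $1$ outside a compact subinterval of $(0,\infty)$.

**Lemma 4** *Let $K$ be bounded and satisfy (K.1). Suppose that $J=\pm K$ is positive somewhere. Then, for $s>0$,*
$$f(s):=\sup\Big\{\int J(m-1):m\in\mathcal M,\ \int\psi^*(m)<s\Big\}=\inf_{\lambda>0}\frac1\lambda\Big\{s+\int\psi(\lambda J)\Big\}.$$

*Proof* The inequality "$\le$" follows from (3), and it shows that $f$ is finite. The function $f$ is non-decreasing, and it is concave because $\psi^*$ is convex. It is unbounded because $J>0$ on an interval. So $f$ has a positive supergradient $1/\lambda$ at $s$. Consequently
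$$\int\{\lambda J(m-1)-\psi^*(m)\}\le\lambda f(s)-s,\qquad m\in\mathcal M.$$
For $A>1$ and $u\in[1/A,A]$, let $m_A(u)$ maximize $\lambda J(u)(z-1)-\psi^*(z)$ over $z\in[1/A,A]$. Put $m_A=1$ elsewhere. The maximizer is a continuous function of $J(u)$, so $m_A\in\mathcal M$. For $m=m_A$ the integrand is non-negative, and by (3) it increases to $\psi(\lambda J)$ as $A\to\infty$. Hence $\int\psi(\lambda J)\le\lambda f(s)-s$. □

**Proposition 3** *Let $s>0$ and $0<x<\Psi(s)$. There are integers $k_n=O(v_n)$ and probability measures $\mathbb Q_n$, whose densities $Z_n=d\mathbb Q_n/d\mathbb P$ are functions of $\omega_{n,1},\dots,\omega_{n,k_n}$, such that*
$$\mathbb Q_n\{R_n>x,\ Z_n\le e^{sv_n}\}\to1.$$

*Proof* In both cases below $k_n=o(n)$. So for each $\eta$ we have $\mathbb Q_n(\Omega_n)=\mathbb P(\Omega_n)$ for large $n$, and this tends to $1$.

*Bounded classes.* If $K\ge0$, then $\psi(-\lambda K)\le\psi(\lambda K)$. So the supremum defining $\Psi$ may be restricted to pairs $(K,\sigma)$ for which $\sigma K$ is positive somewhere. Lemma 4 then provides $K\in\mathcal K$ and $m\in\mathcal M$ with
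$$\int\psi^*(m)<s,\qquad\Big|\int Km-1\Big|>x.$$
Take $t=na_n=v_n$. Under $\mathbb Q_n$, let the $\omega_j$ be independent exponentials with means $m_j=m(j/t)$. Only indices $j=O(t)$ are affected. Under $\mathbb Q_n$, the variable $\log Z_n$ has mean $\sum_j\psi^*(m_j)=t\int\psi^*(m)+o(t)$ and variance $\sum_j(m_j-1)^2=O(t)$. Hence $\mathbb Q_n\{Z_n\le e^{sv_n}\}\to1$.

Now sum the right side of (10) over the blocks. Under $\mathbb Q_n$ the sum has mean
$$\int M(u)\,m(\lfloor tu\rfloor/t)\,du+\eta\int|L|=\sigma\int Km+o_*(1).$$
By (8), its variance is at most $C\mu(t)\int|M|$, which tends to zero for small $\eta$. Use (9) and both signs $\sigma$, and recall that $\eta$ is arbitrarily small. We get $\phi_{n,a_n}/\tau\to\int Km$ in $\mathbb Q_n$-probability. Since $\kappa_{n,a_n}\to1$, the claim follows.

*Unbounded classes.* Fix $x<s'<s$. Choose $K_n\in\mathcal K$, $t=t_n\in[na_n,nb_n]$ and an index $k=k_n$ such that $w_n=|K_n(k/t)|/t$ satisfies $w_nv_n\to1$. Put $g(u)=uK_n(u)$. We have $kw_n\le\sup G$, and $tw_n\to\infty$ by Lemma 1(c). Thus $k=O(v_n)$ and $k/t\to0$.

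Let $\mathbb Q_n$ be $\mathbb P$ conditioned on $\{\omega_k>s'v_n\}$, so that $Z_n\le e^{sv_n}$. Under $\mathbb Q_n$, the variable $\omega_k-s'v_n$ and the other spacings are independent standard exponentials. In particular $w_n\omega_k\to s'$ in probability. On $\Omega_n$, (6) gives
$$\big|\,|g(k/t)|D_k/\tau-w_n\omega_k\big|\le\eta^2(\sup G+w_n\omega_k).$$
Therefore $|g(k/t)|D_k\to\tau s'$ in $\mathbb Q_n$-probability.

Let $B$ be the block containing $k$. By (K.2), $\max_{j\in B}G(j/t)\to0$. The sum of the $D_j$ over $B\setminus\{k\}$ consists of at most two increments of $V$. On $\Omega_n$ it is at most
$$2\tau\Big(1+\sum_{j\in B\setminus\{k\}}\omega_j/j\Big),$$
and this bound has mean at most $4\tau$. So the indices in $B\setminus\{k\}$ contribute a term that tends to zero in probability. The block $B$ also contributes only $o(1)$ to $\int|L|$ and $\int|M|$.

Apply the mean and variance computation above to the remaining blocks, with $m\equiv1$. Since Lemma 3 is uniform in the kernel, it yields
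$$\sum_{j\ne k}g(j/t)D_j\to\tau\quad\text{in $\mathbb Q_n$-probability.}$$
Thus $|\hat\tau_{n,t/n}(K_n)/\tau-1|\to s'>x$ in $\mathbb Q_n$-probability. □

### 4.4 Completion of the proof

*Part (ii).* Choose $s'>s$ with $\Psi(s')<y$, and $\theta<1$ with $\theta s'>s$. Propositions 1 and 2 and (7) give, for large $n$,
$$\mathbb P\{R_n>y\}\le Ce^{-\theta s'v_n}+2e^{-c_\eta n}\le e^{-sv_n}.$$
Next choose $s''<s$ with $\Psi(s'')>x$. Proposition 3 gives, for large $n$,
$$\mathbb P\{R_n>x\}\ge\tfrac12e^{-s''v_n}\ge e^{-sv_n}.$$

*Part (i).* Sufficiency follows from (ii), since $\Psi(0+)=0$. For necessity, suppose that $na_n\le T$ along a subsequence. Choose $K\in\mathcal K$ and $u$ with $K(u)\ne0$, and then $j$ with $t:=j/u\ge T$. Since $nb_n\to\infty$, we have $t/n\in[a_n,b_n]$ for all large $n$ in the subsequence. Lemma 2 shows that $R_n$ does not tend to zero in probability.

*Part (iii), upper bound.* We may assume $\ell<\infty$. Let $s>\ell$ and $y>\Psi(s)$, and choose $\theta<1$ with $\theta s>\ell$. By Proposition 1,
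$$\sum_r\mathbb P\Big\{\max_{2^r\le n<2^{r+1}}X_n>sy_r\Big\}<\infty.$$
By (7) and the Borel–Cantelli lemma, the event in Proposition 2 almost surely occurs for all large $n$. Hence $\limsup R_n\le y$ almost surely. Now let $y\downarrow\Psi(s)$ and $s\downarrow\ell$.

*Part (iii), lower bound.* We may assume $\ell>0$. Let $0<s<s_1<\ell$ and $0<x<\Psi(s)$. Then $\sum_re^{-s_1y_r}=\infty$. We first thin out the indices, discarding finitely many at the outset so that every $y_r$ is finite.

Since $y_r\to\infty$, we can inspect the indices in order of non-decreasing $y_r$. Keep $r$ if $|r-r'|>y_r$ for every $r'$ kept earlier, and let $\mathcal R$ be the set of kept indices. Distinct $r,r'\in\mathcal R$ satisfy $|r-r'|>\max(y_r,y_{r'})$. For every $r$ there is $r'\in\mathcal R$ with $y_{r'}\le y_r$ and $|r-r'|\le y_r$. For this $r'$,
$$e^{-s_1y_r}\le e^{-sy_{r'}}e^{-(s_1-s)|r-r'|}.$$
Summing over $r$ shows that
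$$\sum_{r\in\mathcal R}e^{-sy_r}=\infty.\tag{12}$$

Choose $n_r\in[2^r,2^{r+1})$ with $v_{n_r}=y_r$. For $r\in\mathcal R$, let $r^-$ be the largest element of $\mathcal R$ below $r$. Use the objects of Proposition 3. Let $\Gamma_r$ be the event that the $k_{n_r}$ largest of $E_1,\dots,E_{n_r}$ all have index above $n_{r^-}$. Then
$$\mathbb P(\Gamma_r^c)\le k_{n_r}n_{r^-}/n_r\le Cy_r2^{1-y_r}\to0.$$

Put $A_r=\{R_{n_r}>x\}$ and fix $r_0$. Let $U_r$ be the event that no $A_{r'}$ with $r'\in\mathcal R$ and $r_0\le r'<r$ occurs, and let $U=\bigcap_rU_r$. The event $U_r$ depends only on $E_1,\dots,E_{n_{r^-}}$. On $\Gamma_r$, these variables are determined by the ranks of $E_1,\dots,E_{n_r}$ and the spacings $\omega_{n_r,j}$ with $j>k_{n_r}$. Hence $U_r\cap\Gamma_r$ is independent of $Z_{n_r}$, and it has the same probability under $\mathbb Q_{n_r}$ as under $\mathbb P$. By Proposition 3,
$$\begin{aligned}
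\mathbb P(A_r\cap U_r)&\ge e^{-sy_r}\,\mathbb Q_{n_r}\big(A_r\cap U_r\cap\Gamma_r\cap\{Z_{n_r}\le e^{sy_r}\}\big)\\
&\ge e^{-sy_r}\big(\mathbb P(U)-o(1)\big).
\end{aligned}$$
The events $A_r\cap U_r$ with $r\in\mathcal R$ and $r\ge r_0$ are disjoint. So (12) forces $\mathbb P(U)=0$. Since $r_0$ is arbitrary, $R_n>x$ infinitely often, almost surely. Letting $x\uparrow\Psi(s)$ and $s\uparrow\ell$ completes the proof. □

## 5 Proof of Theorem 2

Sufficiency is contained in Theorem 1. For necessity we construct distributions through $V(x)=\nu([0,x))$, where $\nu$ is a locally finite measure on $[0,\infty)$, by setting $Y_i=e^{V(E_i)}$. If $V(x)-\tau x$ converges as $x\to\infty$, then $1-F(y)\sim Cy^{-1/\tau}$. Let $N_n(x)=\#\{i\le n:E_i>x\}$ and $g(0)=0$. Then
$$\phi_{n,h}=\int_{[0,\infty)}g\big(N_n(x)/t\big)\,\nu(dx).\tag{13}$$

### 5.1 Necessity of (K.3)

Suppose that (K.3) fails. Since $W$ is monotone, there is $c>0$ with $W(\eta)>c$ for all $\eta>0$. Note that
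$$\operatorname{osc}_\eta K(u)\le\frac{e^\eta}u\sup_{|\log(w/u)|<\eta}|g(w)-g(u)|+(e^\eta-1)|K(u)|.$$
So for each small $\eta$ there is $K\in\mathcal K$ such that
$$\eta\sum_{r\in\mathbb Z}\operatorname{osc}(g;e^{I_r})>c/2,\qquad I_r=((r-1)\eta,(r+2)\eta).$$
Here $\operatorname{osc}(g;e^I)$ is the supremum of $g(w)-g(u)$ over $\log u,\log w\in I$.

Restrict $r$ to a suitable residue class modulo $3$, and then to a finite set. This gives finitely many disjoint open intervals $J_i$ of length $3\eta$, and points $u_i^\pm\in e^{J_i}$, such that
$$3\eta\sum_i\{g(u_i^+)-g(u_i^-)\}>c/2.\tag{14}$$
By (K.1) we may take all $u_i^\pm$ to be continuity points of $K$.

We also need to control the denominator. For $T>0$,
$$\int_T^{2T}\frac1t\sum_{j\ge1}|K(j/t)|\,\frac{dt}t=\int|K(u)|\sum_{uT\le j\le2uT}\frac1j\,du\le2\int\bar K.$$
Hence for every $n$ there is $h\in[n^{-1/2},2n^{-1/2}]$ with $|\kappa_{n,h}|\le C_0:=3\int\bar K$.

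Start with $\nu$ equal to $\tau$ times Lebesgue measure, and put $n_0=1$. Take a sequence of small numbers $\eta_l\downarrow0$. At stage $l\ge1$, choose $K$, $J_i$ and $u_i^\pm$ as above for $\eta=\eta_l$. For a large $n>n_{l-1}$, choose $h$ as above. The intervals $\log(1/h)-J_i$ then lie to the right of $\log(8n_{l-1})$ and of all intervals used at earlier stages.

Form two measures $\nu^+$ and $\nu^-$ by moving the mass $3\tau\eta$ of each of these intervals to the point $x_i^+$ or $x_i^-$ respectively, where $x_i^\pm=\log(1/(hu_i^\pm))$. By (13), the two numerators differ by
$$3\tau\eta\sum_i\big\{g(N_n(x_i^+)/t)-g(N_n(x_i^-)/t)\big\}.$$
The variable $N_n(x_i^\pm)$ is binomial with mean $tu_i^\pm$, and $t\to\infty$. By (14), for a sufficiently large $n=n_l$ the difference exceeds $\tau c/2$ with probability at least $3/4$. So at least one of the two measures gives
$$\mathbb P\Big\{\Big|\frac{\hat\tau_{n_l,h}(K)}\tau-1\Big|>\frac c{4C_0}\Big\}\ge\frac38.$$
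Keep that measure and pass to the next stage.

Later stages do not change $V$ on $[0,\log(8n_l)]$. This interval contains $E_1,\dots,E_{n_l}$ with probability at least $7/8$. For the final measure and the range $[n^{-1/2},2n^{-1/2}]$ we therefore have
$$\mathbb P\{R_{n_l}>c/(4C_0)\}\ge1/4\quad\text{for all }l.$$
Moreover, $|V(x)-\tau x|\le3\tau\eta_l$ on the intervals of stage $l$, and $V(x)=\tau x$ elsewhere. Thus $V(x)-\tau x\to0$, as required.

### 5.2 Necessity of (K.2)

We may now assume (K.3), so the denominators are bounded by Lemma 1(a). If (K.2) fails, there are $K_l\in\mathcal K$ and continuity points $u_l$ of $K_l$ such that $u_l|K_l(u_l)|>c>0$, with $u_l\to0$ or $u_l\to\infty$. In each case we choose $h_l\to0$ and increasing $n_l$ with $n_lh_l\to\infty$. We then take $a_n=b_n=h_l$ for $n_l\le n<n_{l+1}$, which is an admissible range.

If $u_l\to0$, take $h_l=1/(n_lu_l)$, with $n_l$ so large that $h_l\le1/l$. Lemma 2 with $j=1$ shows that consistency fails for every $F$ satisfying (F.$\tau$).

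If $u_l\to\infty$, take $h_l=1/(eu_l)$, and compare $V(x)=\tau x$ with $V(x)=\tau x+\mathbf I\{x>1\}$. By (13), the two numerators for the kernel $K_l$ differ by $g(N_n(1)/(nh_l))$, where $g(u)=uK_l(u)$. For fixed $l$, this converges in probability to $u_lK_l(u_l)$ as $n\to\infty$. Choose $n_l\ge l/h_l$ so large that the difference exceeds $c$ in absolute value with probability at least $1/2$. Then consistency fails for at least one of the two distributions. □
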